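# How Many Populations Does It Take to Imitate a Causal Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank tests for causal discovery ask whether several groups of variables could be independent within each of $k$ hidden populations. We determine how large $k$ must be for this explanation to approximate every distribution of a given causal DAG. A d-separator with $k$ states is known to suffice. The true threshold is a different graphical quantity $\omega$, obtained by routing noise to the observed variables and charging separators for the noise they reveal.

For $q$-valued variables, $q^{\omega+o(1)}$ populations fit every distribution of the graph to within a bounded number of bits of log-likelihood. Conversely, for each $\delta>0$, some distributions are at total variation distance $1-o(1)$ from all mixtures of $q^{\omega-\delta}$ populations. The result holds for every DAG, with latent variables anywhere, unequal alphabets, any number of groups and any conditioning set. It gives an asymptotically tight graphical bound on Wyner's common information that is valid for all alphabets. The exponent can be fractional. It is computable in polynomial time for two groups and is NP-hard for three.

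## 1 INTRODUCTION

In a structural causal model, each vertex of a directed acyclic graph (DAG) is computed from its parents and an independent noise term. The rules of d-separation translate the graph into conditional independences, from which discovery algorithms work backward.

Pooling data from $k$ populations destroys these independences, but something weaker survives. A table of probabilities that would have had rank one now has nonnegative rank at most $k$. Mazaheri, Gordon, Rabani and Schulman (2023) build a discovery algorithm on this fact. Its first phase tests tables indexed by two groups of variables. Its second phase decomposes tables indexed by three groups into mixtures of products.

Each such step weighs two explanations of an observed dependence: connections in the graph, or hidden populations. With enough populations the second explanation always fits. The reach of the approach therefore depends on how many populations are enough, and on how this number can be read from the graph.

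Exact rank does not settle the question. It is discontinuous, so a table of large rank may be fitted well by a small mixture. We study the number of populations needed for a good fit, and determine its exponent for every DAG.

### 1.1 Problem Statement

Let $G$ be a DAG on $V=\{1,\dots,n\}$, where the variable $X_v$ takes $r_v\ge2$ values. Fix disjoint nonempty *groups* $A_1,\dots,A_t\subseteq V$ with $t\ge2$, and a possibly empty conditioning set $C$ disjoint from them. Put $T=A_1\cup\dots\cup A_t\cup C$. All other variables are latent or ignored.

Let $\mathcal M_k$ consist of the distributions of $X_T$ that, given each value of $X_C$, are mixtures of at most $k$ distributions with mutually independent groups. For two groups, these are the distributions that pass the nonnegative rank test at every value of $X_C$.

For a distribution $P$ that is Markov to $G$, define

$$
D_k(P)=\inf_{Q\in\mathcal M_k}\mathrm{KL}(P_T\,\|\,Q),
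\qquad
W(P)=\inf_U I(U;X_T\mid X_C).
$$

The second infimum is over finite random variables $U$, coupled with $X_T$, such that the groups are mutually independent given $(U,X_C)$.

Thus $D_k$ is the log-likelihood per sample lost by the best explanation with $k$ populations. The quantity $W$, Wyner's conditional common information, is the least information that a population label must carry. The goal is to determine their worst-case behavior from $G$.

**Assumptions.** All alphabets are finite. The graph, structural equations and noise distributions are arbitrary.

### 1.2 Contributions

**Priced Separation.** Give vertex $v$ the capacity $b_v=\lg r_v$. Let $\kappa$ be the least capacity of a set that, together with $C$, d-separates the groups. Using that set as the population label reproduces $P_T$ with $2^\kappa$ populations.

This can be wasteful. A latent variable needs to be recorded only to the extent that it is visible in $X_T$, and latent variables compete for the directed paths that make them visible. Section 3 turns this competition into a linear program with value $\omega(b)\le\kappa(b)$.

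**The Threshold.** Theorems 1 and 2 give matching bounds in terms of $\omega$. Together they yield the main result.

**Corollary 1.** *Fix $G$, the groups and $C$. Let the alphabets grow so that $(\lg r_v)/N\to b_v\in(0,\infty)$ as $N\to\infty$, and put $\omega=\omega(b)$. The following hold for distributions Markov to $G$.*

1. *$\sup_P W(P)=(\omega+o(1))N$.*
2. *If $\alpha>\omega$ and $k\ge2^{\alpha N}$, then for large $N$ every $P$ has $D_k(P)\le n+3$.*
3. *If $0\le\alpha<\omega$, there are distributions $P$ such that, for $k\le2^{\alpha N}$, we have $D_k(P)=\Omega(N)$ and the total variation distance from $P_T$ to $\mathcal M_k$ tends to $1$.*

When every variable has $q$ states, take $b\equiv1$ and $N=\lg q$. The threshold is then $q^{\omega+o(1)}$ populations. Appendix A gives an eight-vertex graph whose Gaussian cross-covariance has rank $1$ and whose smallest d-separator has size $2$. Its generic probability table has rank $q^{2-o(1)}$, yet $\omega=3/2$.

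**Small Alphabets.** The inequality $W(P)\le\omega$ holds with no error term for all alphabets, including Bernoulli variables. Whenever $\omega<\kappa$, it is a constraint on the observed distribution stronger than the one supplied by the size of any d-separator.

**Algorithms.** For two groups, $\omega$ is computable in polynomial time. For three groups the problem is NP-hard (Theorem 3).

### 1.3 Related Works

**Rank constraints.** Trek separation determines the generic ranks of Gaussian cross-covariances (Sullivant et al., 2010). For discrete variables, Zjawin et al. (2021) derive nonnegative rank bounds from d-separators of restricted cardinality. Chen et al. (2024) relate tensor rank to the smallest support of a d-separating set, and Kong et al. (2024) and Gu (2025) use ranks of tables to recover latent structure. These works concern exact rank. Appendix A shows that generic rank can be polynomially above or below our threshold.

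**Global confounding.** Mazaheri et al. (2023) and Gordon et al. (2023) reduce causal questions under a $k$-valued confounder to mixtures of products, whose identifiability is treated by Allman et al. (2009). We ask when a graph generates approximate mixtures of products on its own.

**Common information.** The quantity $W$ is due to Wyner (1975), and to Liu et al. (2010) for several variables. Braun et al. (2017) study its relation to nonnegative rank. Entropic constraints on hidden causes appear in Steudel and Ay (2015), Kocaoglu et al. (2020) and Finkelstein et al. (2021). To our knowledge, the worst-case common information of a general DAG has not previously been determined.

**Flows and random structures.** Max-flow min-cut questions for ordinary rank have been studied in tensor networks (Cui et al., 2016; Yu, 2021). Our lower bound uses random mechanisms, as in network coding (Ahlswede et al., 2000). It also uses the idea that a sparse random relation contains no large rectangles, which Muchnik (1998) applied to common information. Our upper bound uses Wyner's sampling argument. It lets the separator depend on the outcome, in the spirit of Marx (2013).

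## 2 PRELIMINARIES

**Notation.** Logarithms are binary. Vertices are numbered in topological order. The *family* of $v$ is $\{v\}\cup\mathrm{Pa}(v)$. For a vector $f$, write $f(S)=\sum_{v\in S}f_v$, and let $C_{<v}=\{u\in C:u<v\}$.

Vertices with no directed path to $T$ do not affect $P_T$, so we delete them. Every Markov distribution can be written as

$$
X_v=F_v(X_{\mathrm{Pa}(v)},E_v)
$$

with independent, finitely valued noise terms $E_v$.

**Separators.** The moral graph joins any two vertices in a common family. A *separator* is a set $S\supseteq C$ whose removal leaves no path in the moral graph between different groups. Separators may contain members of the groups, and supersets of separators are separators. Because $P$ is a product of functions of families, the groups are mutually independent given $X_S$.

**Tools.** If a possibly randomized test accepts with probability $p$ under $P$ and $p'$ under $Q$, data processing gives

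$$
\mathrm{KL}(P\|Q)\ge p\lg(1/p')-1. \tag{1}
$$

A function $f$ on $I_1\times\dots\times I_t$ has *type* $J\subseteq[t]$ if $f(\mathbf i)=f(\mathbf i')$ holds exactly when $\mathbf i$ and $\mathbf i'$ agree on $J$. We use the canonical Ramsey theorem for products.

**Lemma 1** (Rado, 1954). *For all $s,t$ there is $L$ such that every function on $[L]^t$, with any range, has a type on some subgrid $I_1\times\dots\times I_t$ with all $|I_j|=s$.*

Types pass to smaller subgrids. Repeated application therefore handles any fixed number of functions simultaneously.

**Outline of Proof.** For the upper bound, we show that the information each noise term carries about $X_T$ forms a flow in $G$. This flow bounds the information carried by every separator. For the lower bound, we realize an optimal flow with random mechanisms. Lemma 1 then shows that, within the resulting support, any product distribution is confined to a few separator values.

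## 3 PRICED SEPARATION

Say that $Y$ *blocks* $R$ if every directed path from $R$ to $T$, including paths with a single vertex, meets $Y$.

**Definition 1.** Given positive capacities $b$, an *allocation* is a pair of nonnegative vectors $(\eta,\gamma)$ with $\gamma_v=b_v$ for $v\notin C$, with $\gamma_v\le b_v$ for $v\in C$, and with

$$
\eta(R)\le\gamma(Y)\qquad\text{whenever $Y$ blocks $R$}. \tag{2}
$$

By max-flow min-cut, (2) says that the supplies $\eta_v$ can be routed simultaneously to $T$ along directed edges, with at most $\gamma_v$ passing through each $v$. Taking $R=Y=\{v\}$ shows that $\eta_v\le\gamma_v$.

**Definition 2.** For a separator $S$, let $S^\circ=\{v\in S:\mathrm{Pa}(v)\subseteq S\}$. The *price* of $S$ is

$$
\pi(S)=\eta(S^\circ)+\gamma(S\setminus S^\circ)-\gamma(C). \tag{3}
$$

Define

$$
\omega(b)=\max_{\text{allocations}}\ \min_{\text{separators }S}\pi(S),
\qquad
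\kappa(b)=\min_{\text{separators }S}b(S\setminus C).
$$

A vertex whose parents are already revealed is charged only for its noise. Any other vertex of $S$ is charged in full. The conditioning set is refunded because it is given.

We have $0\le\omega\le\kappa$. The function $\omega$ is nondecreasing and positively homogeneous in $b$, and hence continuous on positive vectors. The next lemma shows that $\omega=\kappa$ when every latent variable is measured separately.

**Lemma 2.** *Suppose the vertices $v\notin T$ have distinct childless children $w(v)\in T\setminus C$ with $b_{w(v)}\ge b_v$. Then $\omega=\kappa$. In particular, this holds if $T=V$.*

*Proof.* Take $\gamma=b$. Put $\eta_{w(v)}=b_{w(v)}-b_v$, and $\eta_u=b_u$ at every other vertex $u$. Routing along the edges $v\to w(v)$ shows that this is an allocation.

Given a separator $S$, remove every designated child that lies in $S^\circ$. Its only moral neighbors are its parents, which remain, so the result $S'$ is a separator. Every vertex of $S'$ is charged in full in (3). Thus $\pi(S)\ge b(S'\setminus C)\ge\kappa$. ∎

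## 4 MATCHING BOUNDS

### 4.1 Upper Bound: Every Distribution Defines an Allocation

**Theorem 1.** *Let $b_v=\lg r_v$ and $\omega=\omega(b)$. Every $P$ that is Markov to $G$ satisfies:*

(a) *$W(P)\le\omega$;*

(b) *$D_k(P)\le n+3$ for some $k\le2^{\omega}\big(2^n\,b(V)\big)^{O(n^2)}$, with an absolute implied constant.*

We work with information at individual outcomes. Let $\mu_v=P(x_v\mid x_{C_{<v}})$ for $v\in C$, and $\mu_v=1/r_v$ otherwise. Define the random variables

$$
\hat\eta_v=\lg\frac{P(e_v\mid e_{<v},x_T)}{P(e_v)},
\qquad
\hat\gamma_v=-\lg\mu_v,
\qquad
i_S=\lg\frac{P(x_T\mid x_S)}{P(x_T\mid x_C)}.
$$

Let $\hat\pi(S)$ be (3) evaluated at $(\hat\eta,\hat\gamma)$.

**Lemma 3.** *If $Y$ blocks $R$ and $S$ is a separator, then*

$$
\mathbb E\,2^{\hat\eta(R)-\hat\gamma(Y)}\le1
\qquad\text{and}\qquad
\mathbb E\,2^{i_S-\hat\pi(S)}\le1.
$$

The proof is in Appendix B.1.

*Proof of Theorem 1(a).* Put

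$$
\eta_v=\mathbb E\hat\eta_v=I(E_v;X_T\mid E_{<v})\ge0,
\qquad
\gamma_v=\mathbb E\hat\gamma_v.
$$

For $v\in C$, the number $\gamma_v$ is a conditional entropy of $X_v$, so it lies in $[0,b_v]$. By Lemma 3 and Jensen's inequality, $(\eta,\gamma)$ satisfies (2), and

$$
I(X_S;X_T\mid X_C)=\mathbb E\,i_S\le\pi(S)
$$

for every separator. Some separator has price at most $\omega$. Take $U=X_S$. ∎

Part (b) applies the same reasoning outcome by outcome, and then samples values of each separator to serve as populations. See Appendix B.2.

### 4.2 Lower Bound: Random Mechanisms

**Theorem 2.** *Suppose $(\lg r_v)/N\to b_v\in(0,\infty)$ and $0\le\alpha<\omega(b)$. For large $N$, there is a distribution $P$, Markov to $G$, such that:*

(a) *for every $Q\in\mathcal M_k$ with $k\le2^{\alpha N}$, some test based on one sample of $X_T$ accepts with probability $1-o(1)$ under $P$ and at most $2^{-\Omega(N)}$ under $Q$, uniformly in $Q$;*

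(b) *$W(P)\ge\alpha N$.*

#### 4.2.1 The construction

Take an optimal allocation $(\eta^*,\gamma^*)$ and $0<\delta<1/2$. Set

$$
\eta=(1-2\delta)\eta^*,\qquad
\gamma=(1-2\delta)\gamma^*+\delta b.
$$

Then $\eta_v\le\gamma_v\le(1-\delta)b_v$. With $b_{\min}=\min_v b_v$, we have the strict inequality

$$
\eta(R)\le\gamma(Y)-\delta b_{\min}
\qquad\text{whenever $Y$ blocks a nonempty $R$}. \tag{4}
$$

From now on, $\pi$ denotes (3) for these vectors. Every separator satisfies

$$
\pi(S)\ge\omega':=(1-2\delta)\omega(b)-\delta b(C).
$$

Fix $\delta$ so small that $\alpha<\omega'-3\delta$. Constants below may depend on $G$, $b$ and $\delta$, but not on $N$.

Let $E_v$ be uniform on $2^{\lfloor\eta_vN\rfloor}$ values. Restrict $X_v$ to $2^{\lfloor\gamma_vN\rfloor}$ of its values, which is possible for large $N$. Choose the functions $F_v$ independently and uniformly at random. They determine $P$.

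A *run* is a pair $(e,x)$ that satisfies the structural equations. A *cell* is an event $\{x_S=z\}$, labelled by a separator $S$ and a value $z$. A cell is *thin* if its probability is at most

$$
\tau=2^{-N(\omega'+\gamma(C)-\delta)}.
$$

**Lemma 4.** *With probability at least $1/2$ over the functions, a run drawn from $P$ lies in only thin cells with probability $1-O(2^{-\delta N})$.*

This is a collision estimate, proved in Appendix B.3.

#### 4.2.2 Grids force separators

An *$L$-grid* is an array of runs indexed by $\mathbf i\in[L]^t$ in which $x_C$ is constant and $x_{A_j}$ depends only on $i_j$. Repeated runs are allowed.

**Lemma 5.** *There is $L$, independent of $N$, such that the following holds with probability $1-o(1)$ over the functions. Every $L$-grid contains two runs in a common cell whose indices differ in all $t$ coordinates.*

*Proof.* Fix an integer $s\ge2$ with $s\delta b_{\min}>b(V)$. By Lemma 1, for a suitable $L$, every $L$-grid contains an $s$-grid on which each $e_v$ and each $x_v$ has a type.

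Let $J_v$ be the type of $x_v$. The input $(x_{\mathrm{Pa}(v)},e_v)$ of $F_v$ also has a type $K_v$, the union of the types of its entries. Since $x_v$ is a function of this input, $J_v\subseteq K_v$. The definition of a grid gives $J_v=\emptyset$ on $C$ and $J_v\subseteq\{j\}$ on $A_j$.

We first show that, with high probability, no such $s$-grid has $d:=\max_v|K_v|\ge2$. Fix an assignment of types with $d\ge2$, and put

$$
R=\{v:|K_v|=d\},\qquad Y=\{v\in R:J_v\ne K_v\}.
$$

A vertex of $R\setminus Y$ has $|J_v|=d\ge2$. It therefore lies outside $T$, and all its children lie in $R$. Hence $Y$ blocks $R$.

A candidate array with these types is specified by at most $s^{|K_v|}$ values of $e_v$ and by $s^{|J_v|}$ values of $x_v$, for each $v$. For the array to consist of runs, $F_v$ must take prescribed values on $s^{|K_v|}$ distinct inputs. The expected number of such grids is thus at most $O(2^{N\Sigma})$, where

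$$
\begin{aligned}
\Sigma
&=\sum_v\Big[\eta_vs^{|K_v|}-\gamma_v\big(s^{|K_v|}-s^{|J_v|}\big)\Big]\\
&\le s^d\big(\eta(R)-\gamma(Y)\big)+s^{d-1}b(V)<0.
\end{aligned}
$$

The last inequality follows from (4) and the choice of $s$. There are $O(1)$ assignments of types, so a union bound excludes them all.

We may therefore assume that $|K_v|\le1$ for all $v$. Let $S=\{v:J_v=\emptyset\}$, which contains $C$. Every member of the family of $v$ has type contained in $K_v$. Hence two moral neighbors outside $S$ have the same singleton type. Vertices of $A_j\setminus S$ have type $\{j\}$, so $S$ is a separator.

The value $x_S$ is constant on the $s$-grid. Since $s\ge2$, that grid has two indices that differ in every coordinate. ∎

For large $N$, fix functions satisfying both Lemma 4 and Lemma 5.

#### 4.2.3 Each population occupies few cells

Let $Q$ be a distribution of $X_T$ under which $X_C$ is constant and the groups are independent. Lift it to a measure on runs by

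$$
\widetilde Q(e,x)=Q(x_T)\,P(e,x\mid x_T).
$$

Any mass of $Q$ outside the support of $P_T$ is discarded. Call a cell *heavy for $Q$* if its $\widetilde Q$-measure is at least $2^{-\delta N}$. There are at most $2^{n+\delta N}$ heavy cells.

**Lemma 6.** *The set $\Lambda$ of runs that lie in no heavy cell satisfies*

$$
\widetilde Q(\Lambda)\le\big(L^{2t}2^{n-\delta N}\big)^{1/L^t}=2^{-\Omega(N)}.
$$

*Proof.* Put $g(y)=P(\Lambda\mid X_T=y)$ on the support of $P_T$, and $g(y)=0$ elsewhere. Then $\widetilde Q(\Lambda)=\mathbb E_Q\,g$.

Draw $L$ independent values of each group from its $Q$-marginal. Combining them gives points $y^{\mathbf i}$ for $\mathbf i\in[L]^t$. For each point in the support of $P_T$, independently draw a run from $P(\cdot\mid y^{\mathbf i})$. The probability that all $L^t$ runs exist and lie in $\Lambda$ is

$$
\mathbb E\prod_{\mathbf i}g(y^{\mathbf i})\ge(\mathbb E_Q\,g)^{L^t}. \tag{5}
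$$

To see the inequality, condition on the samples from all groups but one. The conditional expectation is an $L$th power, and Jensen's inequality moves the power outside. Repeat for each group.

On this event the runs form an $L$-grid. By Lemma 5, two of them lie in a common cell and have indices that differ everywhere.

For any fixed pair of such indices, the two draws are independent and each is governed by $\widetilde Q$. For a fixed separator $S$, the probability that the first lies in $\Lambda$ and the second has the same $x_S$ is less than $2^{-\delta N}$. A union bound over pairs and separators bounds the left side of (5) by $L^{2t}2^{n-\delta N}$. ∎

*Proof of Theorem 2(a).* At most $2^{N\gamma(C)}$ values of $X_C$ occur under $P$. For each of them, $Q$ has at most $k$ product components. Let $\mathcal E$ be the union of the heavy cells of all these components. The thin cells among them have total $P$-probability at most

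$$
2^{N\gamma(C)}\,k\,2^{n+\delta N}\,\tau
=k\,2^{n-N(\omega'-2\delta)}
\le2^{n-\delta N}. \tag{6}
$$

Lemma 4 now gives $P(\mathcal E)=o(1)$.

Given an observation $y$, reject if $P_T(y)=0$. Otherwise draw a run from $P(\cdot\mid y)$, and accept if it lies outside $\mathcal E$. Under $P$, this test accepts with probability $1-o(1)$. Under each component of $Q$, Lemma 6 bounds its acceptance probability by $2^{-\Omega(N)}$. ∎

*Proof of Theorem 2(b).* Let the groups be independent given $(U,X_C)$. Extend the coupling by drawing a run $Z$ from $P(\cdot\mid X_T)$, independently of $U$ given $X_T$. Then

$$
I(U;Z\mid X_C)=I(U;X_T\mid X_C).
$$

Given $U=u$ and $X_C=c$, the law of $Z$ is the lift of a product distribution $Q_{u,c}$.

Consider the event that $Z$ lies in a thin cell that is heavy for $Q_{U,X_C}$. By Lemmas 4 and 6, it has probability $1-o(1)$. If instead $U$ and $Z$ are drawn independently given $X_C$, the count in (6) with $k=1$ bounds its probability by $2^{n-N(\omega'-2\delta)}$.

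The divergence between these two couplings is $I(U;Z\mid X_C)$. By (1), it is at least $(1-o(1))(\omega'-2\delta)N-O(1)$, which exceeds $\alpha N$ for large $N$. ∎

*Proof of Corollary 1.* Homogeneity and continuity give $\omega(\lg r)=(\omega(b)+o(1))N$. Theorem 1(a) and Theorem 2(b) prove the first claim. The overhead in Theorem 1(b) is polynomial in $N$, which proves the second. Theorem 2(a) and (1) prove the third. ∎

## 5 ALGORITHM

**Theorem 3.** *For rational capacities, $\omega$ is computable in polynomial time when $t=2$. Computing it is NP-hard when $t=3$.*

*Proof.* Write $\omega$ as the maximum of $z$ over allocations with $z\le\pi(S)$ for all separators. By the ellipsoid method, it suffices to find a violated constraint in polynomial time (Grötschel et al., 1981). The constraints (2) are checked by a maximum flow. Once they hold, it remains to find a cheapest separator.

Let $t=2$, and label the families by $\ell\in\{-1,0,1\}^V$. Call $v$ *left* if $v\notin A_2\cup C$ and all families containing it have label $-1$. Define *right* symmetrically, using $A_1$ and label $1$.

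No family contains both a left and a right vertex, so the remaining vertices form a separator $S_\ell$. Put

$$
\Phi(\ell)=\gamma(S_\ell)-\sum_{v:\ell_v=0}(\gamma_v-\eta_v)-\gamma(C).
$$

If $\ell_v=0$, then $v\in S_\ell^\circ$. Hence $\pi(S_\ell)\le\Phi(\ell)$.

Conversely, given a separator $S$, give label $0$ to the families contained in $S$. Every other family meets exactly one component of the moral graph with $S$ removed. Label it $1$ if that component meets $A_2$, and $-1$ otherwise. Then $S_\ell\subseteq S$ and $\Phi(\ell)\le\pi(S)$. So minimizing $\Phi$ finds a cheapest separator.

The indicators of being left or right are supermodular on $\{-1,0,1\}^V$, and functions of one label are modular. Thus $\Phi$ is submodular on a product of chains, and it can be minimized in polynomial time (Grötschel et al., 1981).

For $t=3$, we reduce from vertex cover in graphs $H$ of maximum degree three, which is NP-hard (Garey et al., 1976). After removing $K_4$ components, Brooks' theorem gives a proper three-coloring in polynomial time. Add isolated vertices if a color class is empty.

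Let $H$ have $m$ edges. Make each vertex a source of capacity $m+1$, grouped by color. For each edge, add a common child of its endpoints, with capacity $1$, to any group. Take $C=\emptyset$.

Every separator contains a vertex cover, and a vertex cover together with all the children is a separator. By Lemma 2, $\lfloor\omega/(m+1)\rfloor$ is the vertex cover number of $H$. ∎

## 6 DISCUSSION

The number of populations needed to imitate a causal graph depends on two things: which sets separate the groups, and how much of those sets the observed variables can reveal. The second consideration disappears when each latent variable has its own measurement (Lemma 2). It can matter when several latent variables share a route to the observations.

The lower bound does not depend on zero probabilities. Total variation distance to $\mathcal M_k$ is continuous, so the conclusion persists on an open set of parameters around each constructed distribution. That set includes strictly positive, faithful distributions.

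The results have three limits.

- Tightness is asymptotic in the alphabets. It applies when each vertex agglomerates many Bernoulli variables. For a graph of single bits, only Theorem 1 is claimed.
- Above the threshold we prove bounded divergence. Whether $n+3$ can always be replaced by $o(1)$ at the same exponent remains open.
- The imitating populations satisfy one statement of mutual conditional independence. Requiring them to obey a whole second DAG imposes several statements at once. Theorem 2 gives a lower bound from each, but their combined threshold remains open.

## A Worked Examples

**A fractional exponent.** Fix $j\ge2$ and give every variable $q$ states, so $b\equiv1$ in units of $\lg q$. The sources are $M_0,L_0,\dots,L_j$. For $1\le i\le j$, the vertex $M_i$ has parents $M_{i-1},L_{i-1},L_i$. Take

$$
A_1=\{M_0,L_0\},\qquad A_2=\{M_j,L_j\},\qquad C=\emptyset.
$$

The $M$'s and the $L$'s form two disjoint paths in the moral graph, and each $\{M_i,L_i\}$ is a separator. Hence $\kappa=2$. In a linear Gaussian model, $L_j$ is independent of $A_1$, so the generic cross-covariance has rank $1$.

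We claim that

$$
\omega=1+\frac1{j-1}.
$$

The vertex $M_j$ blocks $\{L_1,\dots,L_{j-1}\}$. In every allocation, one of these vertices therefore has $\eta_{L_i}\le1/(j-1)$. The separator $\{M_i,L_i\}$ gives the upper bound.

For the lower bound, give supply $1$ to $M_0,L_0,L_j$, supply $1/(j-1)$ to the other $L$'s, and supply $0$ elsewhere. Every separator contains an $M$ and an $L$. Its first $M$ costs $1$, and any $L$ costs at least $1/(j-1)$.

The generic rank is nevertheless at least $q(q-1)$. Make the sources uniform on $\{0,\dots,q-1\}$. Set $M_i=M_{i-1}$ if $L_{i-1}=L_i$, and $M_i=0$ otherwise. The submatrix with $M_0,M_j\ne0$ is diagonal and nonsingular, so its determinant is a nonzero polynomial in the parameters. Taking $j=3$ gives the example from the introduction.

**Ordinary rank can be too small.** Take three observed variables with $q^2$ states each, one per group. Give each pair its own latent parent with $q$ states.

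A separator must contain all three latent variables, or one observed variable and the opposite latent variable, or two observed variables. These choices have capacities $3$, $3$ and $4$. By Lemma 2, $\omega=\kappa=3$.

However, the probability tensor is obtained from the $q\times q$ matrix multiplication tensor by a linear map on each factor. Its ordinary rank is therefore $O(q^{\lg7})$ (Strassen, 1969), polynomially below the threshold $q^{3+o(1)}$.

## B Deferred Proofs

### B.1 Proof of Lemma 3

We set undefined conditional probabilities to zero. Every conditional distribution then sums to at most $1$.

**The first inequality.** Cancelling the factors $P(e_v)$ for $v\in R$ gives

$$
\mathbb E\,2^{\hat\eta(R)-\hat\gamma(Y)}
\le\sum_e\ \prod_{v\notin R}P(e_v)\prod_{v\in R}P(e_v\mid e_{<v},x_T)\prod_{v\in Y}\mu_v.
$$

Since $Y$ blocks $R$, the structural equations express each $x_u$ with $u\in T$ as a function of $e_{V\setminus R}$ and of the values $x_v$ with $v\in Y$, $v\le u$. Substitute these functions, and enlarge the sum by letting $x_Y$ range freely.

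Sum first over $e_R$, in decreasing order of vertices. The value $x_T$ is fixed during these sums, so the second product sums to at most $1$.

Next sum over $x_Y$ in decreasing order. The conditioning values in $\mu_v$ depend only on $e_{V\setminus R}$ and on earlier coordinates of $x_Y$, so the third product sums to at most $1$. The remaining sum over $e_{V\setminus R}$ equals $1$.

**The second inequality.** Put $R=S^\circ$ and $Y=S\setminus S^\circ$. Since $\hat\gamma(C)=-\lg P(x_C)$,

$$
2^{i_S-\hat\pi(S)}
=\frac{P(x_T\mid x_S)}{P(x_T)}
\prod_{v\in R}\frac{P(e_v)}{P(e_v\mid e_{<v},x_T)}\prod_{v\in Y}\mu_v.
$$

The noise determines $x_T$, so $P(e)=P(x_T)\prod_vP(e_v\mid e_{<v},x_T)$. Consequently,

$$
\mathbb E\,2^{i_S-\hat\pi(S)}
\le\sum_e P(x_T\mid x_S)\prod_{v\in R}P(e_v)\prod_{v\notin R}P(e_v\mid e_{<v},x_T)\prod_{v\in Y}\mu_v.
$$

By the definition of $S^\circ$, each $x_u$ with $u\in S$ is a function of $e_R$ and of the values $x_v$ with $v\in Y$, $v\le u$. Substitute these functions for $x_S$ and for the arguments of the $\mu_v$, which is possible because $C\subseteq S$. Enlarge the sum by letting $x_Y$ and $x_T$ range freely.

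Now sum over $e_{V\setminus R}$ in decreasing order, then over $x_T$, then over $x_Y$ in decreasing order, and finally over $e_R$. Each step contributes at most $1$. ∎

### B.2 Proof of Theorem 1(b)

Put

$$
\varepsilon=\frac1{4(1+b(V))},\qquad
\lambda=\lg\frac{2\cdot4^n}{\varepsilon},\qquad
\beta=\omega+(n+1)^2\lambda.
$$

**Most outcomes have a cheap separator.** We have $\mathbb E\,2^{\hat\gamma_v-b_v}\le1$. Together with Lemma 3, this gives at most $2\cdot4^n$ moment inequalities. By Markov's inequality, with probability at least $1-\varepsilon$,

$$
\hat\gamma_v\le b_v+\lambda,\qquad
\hat\eta(R)\le\hat\gamma(Y)+\lambda,\qquad
i_S\le\hat\pi(S)+\lambda
$$

hold for all vertices, all blocking pairs and all separators.

At such an outcome, define

$$
\gamma_v=\min(\hat\gamma_v,b_v),\qquad
\eta_v=\max\big(0,\hat\eta_v-(n+1)\lambda\big).
$$

Suppose $Y$ blocks $R$, and let $R'=\{v\in R:\eta_v>0\}$. Then $Y$ also blocks $R'$. If $R'$ is nonempty,

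$$
\eta(R)\le\hat\eta(R')-(n+1)\lambda\le\hat\gamma(Y)-n\lambda\le\gamma(Y).
$$

If $R'$ is empty, (2) is trivial. Thus $(\eta,\gamma)$ is an allocation, and some separator has $\pi(S)\le\omega$.

Rewrite the price as

$$
\pi(S)=\eta(S^\circ)+b\big(S\setminus(S^\circ\cup C)\big)-\gamma(S^\circ\cap C).
$$

The same formula holds with hats. Since $\hat\eta_v\le\eta_v+(n+1)\lambda$ and $\hat\gamma_v\ge\gamma_v$, it gives $\hat\pi(S)\le\pi(S)+n(n+1)\lambda$. Hence

$$
P(i_S\le\beta\text{ for some separator }S)\ge1-\varepsilon. \tag{7}
$$

**Sampling populations.** Let $k_0=\lceil4^n2^\beta/\varepsilon^2\rceil$. For each separator $S$ and each value $c$ of positive probability, draw $z_1,\dots,z_{k_0}$ independently from $P(x_S\mid c)$. For values $y$ of $X_T$ with $y_C=c$, define

$$
Q_S(y)=\frac{P(c)}{k_0}\sum_{h=1}^{k_0}P(y\mid z_h),
\qquad
p_S(y)=P(X_T=y,\ i_S\le\beta).
$$

Replace each term $P(c)P(y\mid z_h)$ by zero when it exceeds $2^\beta P_T(y)$. The truncated term has mean $p_S(y)$ and second moment at most $2^\beta P_T(y)^2$. The average of the truncated terms is at most $Q_S(y)$, so

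$$
\mathbb E\big(p_S(y)-Q_S(y)\big)_+
\le\sqrt{2^\beta/k_0}\;P_T(y)\le\varepsilon2^{-n}P_T(y).
$$

Sum over $y$ and over the at most $2^n$ separators, and use (7). For some choice of samples, the average $Q$ of the distributions $Q_S$ satisfies

$$
\sum_y\big(P_T(y)-2^nQ(y)\big)_+\le2\varepsilon. \tag{8}
$$

**Bounding the divergence.** Let $Q_0$ have the same law of $X_C$ as $P$ and be uniform on the groups given $X_C$. Put $Q'=(Q+Q_0)/2$. Then $Q'\in\mathcal M_k$ for $k=2^nk_0+1$.

Where $P_T\le2^{n+1}Q$, we have $\lg(P_T/Q')\le n+2$. By (8), the other points have total $P_T$-mass at most $4\varepsilon$. On them, $\lg(P_T/Q')\le1+b(V)$. Therefore

$$
\mathrm{KL}(P_T\|Q')\le n+2+4\varepsilon\big(1+b(V)\big)=n+3.
$$

Finally, $\lambda=O(n+\lg b(V))$, so $k\le2^\omega\big(2^n\,b(V)\big)^{O(n^2)}$. ∎
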